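# Shrinking Robust Confidence Intervals Using Private Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for a mean when an adversary reads every label and then rewrites a constant fraction of them. Known intervals need a bound on the scale of the data, and their length does not tend to zero. We remove both limitations when the learner privately holds probabilistic forecasts that are calibrated up to an arbitrary, unknown reweighting of the labels. Such forecasts by themselves say nothing about the mean or the variance.

Our main result concerns Gaussian forecasts whose means and variances both vary. Using linear programming, we construct an interval that needs neither a variance bound nor the corruption level. It is asymptotically valid however many labels are changed. Its length is $n^{-1/2}\,\mathrm{polylog}(n)$ whenever the corrupted fraction is below $1-\max_y\Pr(Y=y)$. This threshold is exact, and for continuous labels it allows every corruption level below 100%.

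For categorical labels we obtain finite-sample validity, length $O(n^{-1/2})$, and tolerance to miscalibration. We also characterize the exponential families of forecasts that permit shrinking intervals for bounded labels.

## 1 Introduction

Since Huber (1964), robust statistics has had a floor on its accuracy. When a fixed fraction of the data may be corrupted, distributions with different means can generate identical observations, and collecting more data does not help (Horowitz & Manski, 1995). Confidence intervals face a second obstacle: without information about scale, their length cannot even stay bounded.

Anonymous (2027) recently overcame the second obstacle using predictions with a known root mean squared error $\beta$. The first remains. At corruption level $\eta$, their interval includes a bias radius of up to $\beta\sqrt{2\eta}$ that does not decrease with $n$. In their experiments with 350 samples, it exceeds the sampling radius already at $\eta=0.05$.

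Their setting contains an unused resource. A pollster computes predictions from its own records, so someone who tampers with the answers need not know them. Anonymous (2027) lets the adversary see the whole sample. We keep the adversary's full power over the labels but hide the features.

**Definition 1 (Strong Contamination with Private Features).** *Pairs $(X_i,Y_i)_{i\le n}$ are drawn independently from $P$. An adversary who knows $P$ and the learner's method reads $Y_1,\dots,Y_n$, but not the features. Possibly using its own randomness, it overwrites at most $\eta n$ labels of its choice. The learner receives the resulting pairs $(X_i,\widetilde Y_i)$. We write $\mathfrak A_\eta$ for this class of adversaries, where $\eta\in[0,1]$.*

**Question 1.** Can private predictions give valid confidence intervals for $\mu=\mathbb E[Y]$ that shrink at the classical rate while $\eta$ stays constant?

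**Observation 1 (An Error Bound Is Not Enough).** Suppose $P$ satisfies a mean squared error bound strictly. An adversary can add a small constant to each label independently with probability $\eta/2$. The result looks like a clean sample from a law that satisfies the same bound and has a different mean. No valid interval shrinks under this attack.

A positive answer therefore needs a different kind of side information.

### 1.1 Our Model

Our side information describes the *dependence* between features and labels. The learner holds a forecast $f(x,\cdot)$, which is a positive probability vector or density on the label space $\mathcal Y\subseteq\mathbb R$.

**Assumption 1 (Calibration up to reweighting).** *There is an unknown measure $\nu$ on $\mathcal Y$ such that*
$$P(Y\in dy\mid X=x)=\frac{f(x,y)\,\nu(dy)}{\int f(x,y')\,\nu(dy')}.$$

The assumption holds if $f$ was correct for an earlier population, and the present population arises from it by any reweighting of features combined with any reweighting of labels. Because $\nu$ is arbitrary, the assumption bounds neither $\mu$ nor the variance. Because the feature law is unrelated to $\nu$, the features alone carry no information about $\mu$.

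**From forecasts to the clean mean.** A Gaussian forecast $\mathcal N(a,s^2)$ is proportional to $e^{\theta_1y+\theta_2y^2}$, where $\theta=(a/s^2,-1/(2s^2))$. Suppose for the moment that the adversary passes each label through the same unknown random map. For bounded $g$, the observable regression function is
$$r(\theta)=\mathbb E[g(\widetilde Y)\mid\theta]=\frac{\int \mathbb E[g(\widetilde Y)\mid Y=y]\,e^{\theta_1y+\theta_2y^2}\,\nu(dy)}{\int e^{\theta_1y+\theta_2y^2}\,\nu(dy)} .$$
Whatever the attack, the numerator and denominator both solve the heat equation $\partial_2N=\partial_1^2N$. The logarithmic derivative of the denominator in $\theta_1$ is $\mathbb E[Y\mid\theta]$. The product rule therefore gives
$$\mathbb E[Y\mid\theta]=\frac{\partial_2r-\partial_1^2r}{2\,\partial_1r}\qquad\text{wherever }\partial_1r\ne0. \tag{1}$$

The clean regression function can thus be read off the corrupted one, with no deconvolution. Two difficulties remain: the adversary may coordinate across all $n$ labels, and it may make $\partial_1r$ vanish. We resolve them in Lemmas 3.1 and 4.4, respectively.

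### 1.2 Our Results

Define the *erasure level* $\eta^\star(P)=1-\max_yP(Y=y)$. This is the budget needed to make all labels equal.

1. **Nearly Root-$n$ Intervals for Real Labels** (Theorem 4.1). With Gaussian forecasts, a single interval is asymptotically valid at every budget and has length $n^{-1/2}\,\mathrm{polylog}(n)$ for every $\eta<\eta^\star(P)$. The measure $\nu$ is nonparametric, and the labels need only be sub-Gaussian with some unknown constant.
2. **Finite-Sample Guarantees** (Theorems 3.2 and 4.2). For bounded labels, the interval is valid at every $n$ and tolerates miscalibration $\gamma$. For categorical labels, its length is $O(n^{-1/2}+\gamma)$.
3. **Characterization of Useful Forecasts** (Theorem 4.3). For bounded labels and forecasts with sufficient statistic $T$, such shrinking intervals exist exactly when $T(y)+T(y')$ determines the pair $\{y,y'\}$.
4. **Lower Bounds** (Proposition 2.1). The erasure level cannot be exceeded, and $n^{-1/2}$ cannot be improved. Bounded length is impossible if the features are public or the forecast variance is constant.

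Assumption 1 neither implies nor follows from an error bound, and real forecasts will satisfy it only approximately. For unbounded labels, our validity is pointwise in $P$, as in Anonymous (2027). We do not know whether the logarithms in Theorem 4.1 are necessary. Section B discusses earlier work.

## 2 Model

Let $\pi$ be the law of $X$, and let $m(x)=\mathbb E[Y\mid X=x]$.

**Definition 2 (Asymptotic validity).** *Intervals $C_n$ are asymptotically valid at budget $\eta$ over a class of laws if every $P$ in the class satisfies*
$$\liminf_{n\to\infty}\ \inf_{\mathcal A\in\mathfrak A_\eta}\Pr\{\mu(P)\in C_n\}\ge1-\alpha .$$

An *exponential-family forecast* is proportional to $e^{\theta\cdot T(y)}$, where $\mathcal Y$ is closed and $T:\mathcal Y\to\mathbb R^p$ is continuous. We then identify the feature with $\theta$. Put $t(y)=|y|+\|T(y)\|_1$. A law satisfying Assumption 1 is *regular* if:

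- **(R1)** $\pi$ is supported on a known convex body $\Theta$ and dominates a positive multiple of Lebesgue measure on $\Theta$.
- **(R2)** $\mathbb E\,e^{c\,t(Y)}<\infty$ for some $c>0$.

The learner knows neither the multiple nor $c$. By translating $\theta$, which only changes $\nu$, and multiplying $T$ by a constant, we assume that $0\in\operatorname{int}\Theta$ and $\Theta\subseteq[-1,1]^p$. For *Gaussian forecasts*, $T(y)$ is a multiple of $(y,y^2)$, and (R2) says that $Y$ is sub-Gaussian.

**Proposition 2.1.** *Fix $\alpha<1/2$, $\eta>0$ and $\mathcal Y=\mathbb R$. Let $C_n$ be asymptotically valid at budget $\eta$ over regular laws. Let $P$ be regular with a nonconstant label.*

*(a) If $C_n$ remains valid against adversaries who read the features, then its length on clean data from $P$ is not bounded in probability.*

*(b) The same conclusion holds with private features if $T(y)=y$, which corresponds to normal forecasts of constant variance.*

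*(c) If $\eta>\eta^\star(P)$ or $\eta=1$, some attack prevents the length from tending to zero in probability.*

*(d) Even on clean data, the length is not $o_P(n^{-1/2})$.*

The proof is in Section F.1. Its arguments for (c) and (d) apply unchanged to categorical labels.

## 3 Computing the Interval

We may multiply $f$ by a positive function of $x$ or of $y$ without affecting Assumption 1. We use this freedom to arrange $0<f\le1$.

An *explanation* is a probability measure $\Lambda$ on pairs $(y,z)$ of a clean label and a reported label. It encodes both a reweighting $\nu$ and an attack. Define
$$N_{\Lambda,g}(x)=\int g(z)f(x,y)\,d\Lambda,\qquad N_\Lambda=N_{\Lambda,1},\qquad m_\Lambda(x)=\frac{\int yf(x,y)\,d\Lambda}{N_\Lambda(x)} .$$
The explanation predicts that $g(\widetilde Y)$ has conditional mean $N_{\Lambda,g}/N_\Lambda$. Clearing the denominator gives a test statistic that is *linear* in $\Lambda$:
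$$\Psi_{\varphi,g}(\Lambda)=\frac1n\sum_{i=1}^n\varphi(x_i)\big[g(\widetilde y_i)N_\Lambda(x_i)-N_{\Lambda,g}(x_i)\big].$$

Fix finite families $\Phi$ and $\mathcal G$ of functions with values in $[-1,1]$, and parameters $B\ge1$ and $\gamma\ge0$. Set
$$\delta_n=\sqrt{2\log(16|\Phi||\mathcal G|/\alpha)/n},\qquad \varepsilon_n=\delta_n+\gamma .$$

**Problem 1 (Bounding the Clean Regression Function).** *For each $i$, compute the infimum $L_i$ and supremum $U_i$ of $m_\Lambda(x_i)$ over*
$$\mathcal F_n=\Big\{\Lambda:\ \min_jN_\Lambda(x_j)\ge 1/B,\quad \max_{\varphi\in\Phi,\,g\in\mathcal G}|\Psi_{\varphi,g}(\Lambda)|\le8\varepsilon_n\Big\}.$$

Each objective is a ratio of linear functions, so each problem reduces to a linear program (Charnes & Cooper, 1962).

> **Algorithm 1** Confidence interval from private forecasts
>
> 1. If $\mathcal F_n=\varnothing$, return $\{0\}$.
> 2. Solve Problem 1.
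> 3. Return $C_n=\big[\frac1n\sum_iL_i-10B^2\varepsilon_n,\ \frac1n\sum_iU_i+10B^2\varepsilon_n\big]$.

The algorithm does not use $\eta$. To prove validity, we exhibit one feasible explanation. Define
$$u(x)=\Big(\int f(x,y)\,\nu(dy)\Big)^{-1},\qquad w(y)=\Big(\int f(x,y)u(x)\,\pi(dx)\Big)^{-1},\qquad \bar w=\frac1n\sum_jw(y_j).$$
The *true explanation* is the weighted empirical measure
$$\Lambda^\star=\frac1{n\bar w}\sum_{j=1}^nw(y_j)\,\delta_{(y_j,\widetilde y_j)}.$$
We abbreviate its associated functions as $N^\star_g$, $N^\star$ and $m^\star$.

**Lemma 3.1.** *Under Assumption 1, for every adversary in $\mathfrak A_1$, the features are conditionally independent given $(y,\widetilde y)$. For all bounded $\varphi$ and $g$,*
$$\mathbb E\Big[\frac1n\sum_i\varphi(x_i)g(\widetilde y_i)\,\Big|\,y,\widetilde y\Big]=\bar w\int\varphi\,N^\star_g\,u\,d\pi. \tag{2}$$
*Hence $\Psi_{\varphi,g}(\Lambda)$ has conditional mean $\bar w\int\varphi H_gu\,d\pi$, where*
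$$H_g(x)=N_g^\star N_\Lambda-N^\star N_{\Lambda,g}=\iint\big(g(z)-g(z')\big)f(x,y)f(x,y')\,d\Lambda^\star(y,z)\,d\Lambda(y',z'). \tag{3}$$
*In particular, $\Psi_{\varphi,g}(\Lambda^\star)$ has conditional mean zero.*

*Proof.* The reported labels depend only on $y$ and on independent randomness. Given $(y,\widetilde y)$, the features are therefore independent, and $x_i$ has law $u(x)f(x,y_i)w(y_i)\,\pi(dx)$ by Bayes' rule. Averaging over $i$ gives (2). Apply (2) to the pairs $(\varphi N_\Lambda,g)$ and $(\varphi N_{\Lambda,g},1)$ and subtract. When $\Lambda=\Lambda^\star$, we have $H_g=0$. ∎

**Theorem 3.2 (Finite-sample validity).** *Suppose $\mathcal Y\subseteq[-1,1]$ and $1/B\le f\le1$. Suppose $P$ is within total variation distance $\gamma$ of a law that has the same feature marginal and satisfies Assumption 1. Then for every $n$ and every adversary in $\mathfrak A_1$, we have $\Pr\{\mu(P)\in C_n\}\ge1-\alpha$.*

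The proof is in Section C.

## 4 The Length of the Interval

**Real-valued labels.** For exponential-family forecasts, set $\gamma=0$, $B=\log n$ and $d=\lceil\log^3n\rceil$. Normalize the forecast as
$$f(\theta,y)=\exp\{\theta\cdot T(y)-h(y)-t(y)/B\},\qquad h(y)=\max_{\theta\in\Theta}\theta\cdot T(y).$$
Let $\Phi$ be a basis of the polynomials of degree at most $2d$, orthogonal for Lebesgue measure on $\Theta$ and scaled to have supremum norm one. Let $\mathcal G=\{g_1,\dots,g_d\}$, where $g_l(z)=(\tanh z)^l$.

**Theorem 4.1 (Nearly root-$n$ intervals).** *Suppose the forecasts are Gaussian and $\mathcal Y$ is $\mathbb R$ or a closed interval.*

*(a) Algorithm 1 is asymptotically valid at budget $1$ over regular laws.*

*(b) For every regular $P$ and every $\eta<\eta^\star(P)$, there is a constant $C$ such that*
$$\inf_{\mathcal A\in\mathfrak A_\eta}\Pr\Big\{\operatorname{len}(C_n)\le\frac{(\log n)^C}{\sqrt n}\Big\}\longrightarrow1 .$$

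*(c) Both conclusions hold when explanations are restricted to a grid of polynomial size. The interval is then given by $2n$ linear programs of polynomial size.*

For labels in $[-1,1]$, we have $f\ge1/B$ once $n$ exceeds a known constant. Theorem 3.2 then makes Algorithm 1 valid in finite samples as well.

**Categorical labels.** Let $|\mathcal Y|=K$, and map any report outside $\mathcal Y$ to a fixed label. Let $\mathcal G$ consist of the $K$ indicators, and let $\Phi$ consist of the $K^2$ products $f(\cdot,y)f(\cdot,y')$. Define
$$\lambda=\min_{A=A^\top,\ \|A\|_F=1}\ \mathbb E\Big[\Big(\sum_{y,y'}A_{yy'}f(X,y)f(X,y')\Big)^2\Big].$$
Thus $\lambda>0$ unless the forecast vectors almost surely lie in the zero set of a nonzero quadratic form. For binary labels, three distinct forecast probabilities suffice.

**Theorem 4.2 (Root-$n$ intervals).** *In the setting of Theorem 3.2, suppose $|\mathcal Y|=K$, $\lambda>0$ and $\eta<\eta^\star(P)$. For every adversary in $\mathfrak A_\eta$, with probability at least $1-\alpha$,*
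$$\operatorname{len}(C_n)\le\frac{700\,B^5K^3}{\lambda\,(\eta^\star(P)-\eta)}\left(\sqrt{\frac{2\log(16K^3/\alpha)}n}+\gamma\right).$$

**Which forecasts suffice.** Call $T$ *Sidon* if $T(y)+T(y')$ determines the multiset $\{y,y'\}$. Examples are the statistics $(y,y^2)$, $(y,\log y)$ and $(\log y,\log(1-y))$ of the Gaussian, gamma and beta families. The statistic $T(y)=y$ on an interval is not Sidon.

**Theorem 4.3 (Characterization).** *Let $\mathcal Y$ be compact. The following are equivalent.*

*(i) $T$ is Sidon.*

*(ii) There are intervals that are asymptotically valid at budget $1$ over regular laws, and whose length tends to zero in probability, uniformly over $\mathfrak A_\eta$, for every regular $P$ and every $\eta<\eta^\star(P)$.*

**Comparing two explanations.** The three length bounds share one idea. Feasibility makes $H_g$ small, and by (3) this controls *symmetric* functions of two labels.

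Fix $x$, and let $\Lambda_x$ be the probability measure proportional to $f(x,y)\,d\Lambda$. Draw $(Y,Z)\sim\Lambda^\star_x$ and $(Y',Z')\sim\Lambda_x$ independently, and set
$$D_g(s)=\mathbb E\big[s(Y,Y')\,(g(Z)-g(Z'))\big].$$

**Lemma 4.4 (Two-copy identity).** *Let $a$ satisfy $\mathbb E\,a(Y)=0$, and let $b(y)=y-m^\star(x)$. Put $c_a=\mathbb E[a(Y)g(Z)]$ and $c_b=\mathbb E[b(Y)g(Z)]$. Whenever the expectations exist,*
$$c_a^2\,\big(m_\Lambda(x)-m^\star(x)\big)=c_a\,D_g(a\otimes b+b\otimes a)-c_b\,D_g(a\otimes a).$$

*Proof.* Every term containing $g(Z')$ vanishes, because $a(Y)$ and $b(Y)$ are centered and independent of $(Y',Z')$. Therefore
$$D_g(a\otimes a)=c_a\mathbb E\,a(Y'),\qquad D_g(a\otimes b+b\otimes a)=c_a\mathbb E\,b(Y')+c_b\mathbb E\,a(Y').$$
Eliminate $\mathbb E\,a(Y')$, and use $\mathbb E\,b(Y')=m_\Lambda(x)-m^\star(x)$. ∎

It thus suffices that *some* function of the clean label remains correlated with *some* function of the reported label. Below the erasure level, the adversary cannot prevent this. Sections D, E and F.2 complete the proofs.

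## AI Use Statement

This paper was written by an AI system. The proofs have not been machine-checked, and no experiments were run.

## A Notation and Standard Tools

We write $(a\otimes b)(y,y')=a(y)b(y')$. For functions of $\theta$, the norm $\|\cdot\|$ is the supremum over $\Theta$, and $\|\cdot\|_2$ is the $L^2$ norm under the uniform law on $\Theta$.

**Hoeffding's Inequality.** Let $S$ be the average of $n$ independent variables, each confined to an interval of length $R$. Then $\mathbb E\,e^{v(S-\mathbb ES)}\le e^{v^2R^2/(8n)}$ and $\Pr(S-\mathbb ES\ge s)\le e^{-2ns^2/R^2}$.

**Polynomial Inequalities.** Every polynomial $q$ of degree at most $r$, where $r\ge1$, satisfies the multivariate Markov inequality (Wilhelmsen, 1974):
$$\|\partial_jq\|\le C_\Theta\,r^2\|q\|. \tag{4}$$
Shrink $\Theta$ toward a maximizer of $|q|$ by a factor $c_\Theta/r^2$. By (4), we have $|q|\ge\|q\|/2$ on the resulting set. Hence
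$$\|q\|\le C_\Theta\,r^p\|q\|_2. \tag{5}$$
Now expand $q$ in an orthogonal basis of the polynomials of degree at most $r$, scaled to supremum norm one. There are at most $(r+1)^p$ coefficients. By (5), each has magnitude at most $C_\Theta r^p\|q\|$.

## B Related Work

**Robust Confidence Intervals.** Wang & Ramdas (2023) assume a variance bound, and Anonymous (2027) assumes a prediction error bound. Luo & Gao (2024) and Diakonikolas et al. (2026a) adapt to an unknown corruption level in Gaussian models. At constant contamination, all of these have nonvanishing worst-case length. From Anonymous (2027) we take the notion of validity and the idea of optimizing over compatible explanations.

**Consistency at Constant Contamination.** Consistency is known against adversaries who cannot see the noise in the clean labels. This includes Gaussian mean-shift contamination, where rates at constant contamination are logarithmic (Kotekal & Gao, 2025; Wang et al., 2026). It also includes regression with clean covariates and randomly located corruptions (Diakonikolas et al., 2026b). Our adversary is restricted in the complementary way: it sees the clean labels and selects which to change, but does not see the covariates.

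**Misclassification and Measurement Error.** The closest precedent is Hausman et al. (1998), who estimate parametric binary-response models at the root-$n$ rate under independent misclassification with unknown rates. The identification behind the binary case of Theorem 4.2 is theirs. Other approaches use instruments with rank or injectivity conditions (Hu, 2008; Hu & Schennach, 2008), or irreducibility of the classes (Scott et al., 2013).

These works treat a fixed noise mechanism acting independently on each record. We allow coordinated and noninvertible attacks, real labels, and an infinite-dimensional $\nu$. We know of no earlier nearly parametric rate in this setting.

**Inference with Predictions under Shift.** Prediction-powered inference (Angelopoulos et al., 2023) relies on trusted labels. Under pure label shift, the features alone can identify the label law (Saerens et al., 2002). They cannot under Assumption 1, which is known as factorizable joint shift (Tasche, 2022) and is a form of the semiparametric odds ratio model (Chen, 2007; Luo & Tsai, 2012).

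Equation (1) rearranges the equation of a Doob transform (Doob, 1957), and is related to Tweedie's formula (Efron, 2011). Inverting linear moment tests to stay valid under weak identification goes back to Anderson & Rubin (1949).

## C Finite-Sample Validity

*Proof of Theorem 3.2.* Let $P^\circ$ be the nearby law satisfying Assumption 1, with $\nu$ normalized to a probability measure. Define $u$, $w$ and $m$ from $P^\circ$. Then $u\in[1,B]$ and $w\in[1/B,B]$, and $k(x,y):=u(x)f(x,y)w(y)$ is at most $B^2$. Put
$$\alpha_0=e^{-n\delta_n^2/2}=\frac{\alpha}{16|\Phi||\mathcal G|}.$$

**Step 1: the true explanation is feasible.** The constraint $N^\star\ge1/B$ holds automatically. Let $\zeta(y)$ be the total variation distance between $P(dx\mid y)$ and $k(x,y)\pi(dx)$. The triangle inequality gives $\mathbb E\,\zeta(Y)\le2\gamma$. So, except with probability $\alpha_0$,
$$\frac1n\sum_i\zeta(y_i)\le2\gamma+\delta_n/2. \tag{6}$$

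Given $(y,\widetilde y)$, the summands of $\Psi_{\varphi,g}(\Lambda^\star)$ are independent and lie in $[-2,2]$. By the computation in Lemma 3.1, their average would have mean zero if each $x_i$ had law $k(x,y_i)\pi(dx)$. By (6), its actual mean has magnitude at most $8\gamma+2\delta_n$.

Except with probability $2|\Phi||\mathcal G|\alpha_0=\alpha/8$, all these averages are within $2\delta_n$ of their means. Then $\Lambda^\star\in\mathcal F_n$.

**Step 2: the true explanation has the right mean.** Let
$$A_i=\frac1n\sum_jk(x_i,y_j),\qquad S_i=\frac1n\sum_jk(x_i,y_j)\big(y_j-m(x_i)\big).$$
The difference $e_i=m^\star(x_i)-m(x_i)$ equals $S_i/A_i$, so $e_i=S_i-e_i(A_i-1)$. Since $|e_i|\le2$, we get $|e_i|\le|S_i|+2|A_i-1|$.

This bound is the maximum, over four choices of signs, of an average of terms bounded by $4B^2$ in magnitude. Given $x_i$, the terms with $j\ne i$ are independent. Their means vanish under $P^\circ$, so they are at most $8B^2\gamma$ under $P$. Hence, for $v>0$,
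$$\mathbb E\,e^{v|e_i|}\le4\exp\big\{4B^2v\,(1/n+2\gamma)+8B^4v^2/n\big\}.$$
By Jensen's inequality, the same bound holds for $\frac1n\sum_i|e_i|$. Chernoff's method shows that, except with probability $4\alpha_0$,
$$\frac1n\sum_i|e_i|\le4B^2(1/n+2\gamma+\delta_n)\le8B^2\varepsilon_n.$$

Also, $|\frac1n\sum_im(x_i)-\mu(P)|\le\delta_n+2\gamma$ except with probability $2\alpha_0$. On these events, $\frac1n\sum_im^\star(x_i)$ is within $10B^2\varepsilon_n$ of $\mu(P)$. Step 1 gives $L_i\le m^\star(x_i)\le U_i$, so $\mu(P)\in C_n$. The failure probabilities sum to at most $9\alpha/16$. ∎

## D Real-Valued Labels

Fix a regular $P$. Sections D.1–D.3 apply to every continuous $T$. We write $A\lesssim A'$ if $A\le(\log n)^CA'$ for all large $n$. The constants may depend on $P$, $\eta$, $\alpha$, $T$, $\Theta$ and the order of any derivative involved. They never depend on the attack or on $\Lambda$.

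### D.1 Validity

Let $\nu_0$ be the measure in Assumption 1 for the forecast $e^{\theta\cdot T(y)}$. Then $u(\theta)^{-1}=\int e^{\theta\cdot T}d\nu_0$. Define
$$w_0(y)=\Big(\int e^{\theta\cdot T(y)}u\,d\pi\Big)^{-1},\qquad W=w_0e^{h}.$$
The function $w_0$ is positive and continuous, and $\nu_0=w_0P_Y$. For our normalized forecast, $w=We^{t/B}$, so $w(y)f(\theta,y)=w_0(y)e^{\theta\cdot T(y)}$.

**Lemma D.1.** *For every $\epsilon>0$, we have $W\le C_\epsilon e^{\epsilon t}$. The functions $u$, $1/u$ and $m$ are bounded on $\Theta$.*

*Proof.* The function $1/u$ is convex and, by (R1), finite almost everywhere on $\Theta$. It is therefore bounded on $(1-\epsilon)\Theta$ for each $\epsilon\in(0,1/2)$.

Let $\theta_y$ attain $h(y)$. The set $(1-2\epsilon)\theta_y+\epsilon\Theta$ lies in $(1-\epsilon)\Theta$, and its volume does not depend on $y$. On this set, $\theta\cdot T(y)\ge h(y)-3\epsilon t(y)$. By (R1), $1/w_0\ge c_\epsilon e^{h-3\epsilon t}$, which proves the first claim.

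Next, $1/u(\theta)=\mathbb E[w_0(Y)e^{\theta\cdot T(Y)}]$ lies between $\mathbb E[w_0e^{-t}]>0$ and $\mathbb EW$. Also, $|m|\le u\,\mathbb E[|Y|W]$. These expectations are finite by the first claim and (R2). ∎

Let $c$ be the constant in (R2). Realize the clean samples as prefixes of one infinite sequence. By the strong law of large numbers, there are constants $c_0,C_0>0$ such that, almost surely for all large $n$,
$$\frac1n\sum_jw_0(y_j)e^{-t(y_j)}\ge c_0,\qquad \frac1n\sum_jW(y_j)e^{c\,t(y_j)/2}\le C_0. \tag{7}$$
This event concerns only the clean labels. Once $B\ge2/c$, it implies that $c_0\le\bar w\le C_0$ and that $N^\star\ge c_0/C_0$ on $\Theta$. It also bounds each fixed moment of $Y$ under $\Lambda^\star_\theta$, uniformly in $\theta$.

*Proof of Theorem 4.1(a).* By (7), $N^\star\ge1/B$ for large $n$. By Lemma 3.1 and Hoeffding's inequality, all $|\Psi_{\varphi,g}(\Lambda^\star)|$ are at most $2\delta_n$, except with probability $\alpha/8$. Then $\Lambda^\star\in\mathcal F_n$.

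On (7), we also have
$$|m^\star(\theta_i)-m(\theta_i)|\le\frac1{c_0}\Big|\frac1n\sum_jw_0(y_j)e^{\theta_i\cdot T(y_j)}\big(y_j-m(\theta_i)\big)\Big|.$$
Given $\theta_i$, the terms with $j\ne i$ are independent and centered. Every term is dominated by $W(y_j)(|y_j|+\|m\|)$, which is square integrable. The right side therefore has expectation $O(n^{-1/2})$.

Since $m$ is bounded, it follows that $\frac1n\sum_im^\star(\theta_i)=\mu+O_P(n^{-1/2})$. This quantity does not depend on the attack. The margin $10B^2\varepsilon_n$ has larger order than $n^{-1/2}$, so coverage is at least $1-\alpha/8-o(1)$, uniformly over $\mathfrak A_1$. ∎

### D.2 Some Correlation Survives Every Attack

**Lemma D.2.** *Let $\eta<\eta^\star(P)$. There are constants $J$ and $\tau>0$ for which the following holds almost surely for all large $n$. For every change of at most $\eta n$ labels and every $\theta\in\Theta$, some $j,l\le J$ satisfy*
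$$\big|\operatorname{Cov}_{\Lambda_\theta^\star}\big(Y^j,g_l(Z)\big)\big|\ge\tau .$$

*Proof.* Extend each $g_l$ continuously to $[-\infty,\infty]$. For a law $\Gamma$ on $\mathcal Y\times[-\infty,\infty]$, let $\Gamma^\theta$ be the law proportional to $w_0(y)e^{\theta\cdot T(y)}d\Gamma$. Let $c_{jl}(\Gamma,\theta)$ be the covariance of $Y^j$ and $g_l(Z)$ under $\Gamma^\theta$. If $\Gamma_n$ is the empirical law of the pairs $(y_i,\widetilde y_i)$, then $\Gamma_n^\theta=\Lambda^\star_\theta$.

**Step 1: continuity.** Suppose $\Gamma_k\to\Gamma$ weakly, $\theta_k\to\theta$, and $\int We^{ct/2}d\Gamma_k$ stays bounded. Then $c_{jl}(\Gamma_k,\theta_k)\to c_{jl}(\Gamma,\theta)$. Indeed, the relevant integrands are continuous and converge locally uniformly. They are dominated by $(1+|y|^j)W(y)$, which is $o(We^{ct/2})$ as $|y|\to\infty$.

**Step 2: limiting attacks.** Let $\mathcal K$ be the set of laws with first marginal $P_Y$ that give mass at least $1-\eta$ to the diagonal $\{y=z\}$. This set is tight and the diagonal is closed, so $\mathcal K$ is weakly compact.

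Suppose all $c_{jl}$ vanish at some $(\Gamma,\theta)\in\mathcal K\times\Theta$. Under $\Gamma^\theta$, the signed measure
$$A\mapsto\mathbb E\big[(g_l(Z)-\mathbb Eg_l(Z))\mathbf 1\{Y\in A\}\big]$$
has an exponential moment, and all its polynomial moments vanish. It is therefore zero. Polynomials in $\tanh$ are dense in $C[-\infty,\infty]$, so $Y$ and $Z$ are independent under $\Gamma^\theta$.

The laws $\Gamma$ and $\Gamma^\theta$ differ by a positive density depending only on $y$. Hence $Y$ and $Z$ are independent under $\Gamma$ too. This gives
$$\Gamma(y=z)\le\max_yP(Y=y)<1-\eta,$$
a contradiction. By continuity and compactness, there are $J$ and $\tau>0$ with $\max_{j,l\le J}|c_{jl}|\ge2\tau$ throughout $\mathcal K\times\Theta$.

**Step 3: finite samples.** Almost surely, the empirical law of the clean labels converges weakly to $P_Y$, and (7) eventually holds. Suppose the conclusion failed for infinitely many $n$. The corresponding pairs $(\Gamma_n,\theta_n)$ would have a subsequence converging to a point of $\mathcal K\times\Theta$. By Step 1, $\max_{j,l\le J}|c_{jl}|\le\tau$ at that point, contradicting Step 2. ∎

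### D.3 Feasibility Controls Symmetric Moments

**Lemma D.3.** *Fix a polynomial $Q$ on $\mathbb R^p$, and let $s(y,y')=Q(T(y)+T(y'))$. With probability tending to one, uniformly over $\mathfrak A_1$, we have $|D_g(s)|\lesssim n^{-1/2}$ simultaneously for all $\Lambda\in\mathcal F_n$, all $g\in\mathcal G$ and all sample points $\theta_i$.*

*Proof.* We work on the event (7).

**Step 1: polynomial approximation.** Put $v=\theta\cdot T(y)+\|T(y)\|_1$, which lies in $[0,2t(y)]$. Define
$$f_r(\theta,y)=f(\theta,y)\,e^{-v}\sum_{j\le r}\frac{v^j}{j!}.$$
Since $fe^{-v}$ does not depend on $\theta$, this is a polynomial in $\theta$ of degree at most $r$.

Let $\rho=(1+\frac1{2B})^{-1}$. A Poisson variable with mean $v$ exceeds $r$ with probability at most $\rho^re^{v/(2B)}$. As $f\le e^{-t/B}$, we obtain
$$0\le f-f_r\le\rho^r,\qquad \rho^d\le e^{-(\log n)^2/3}. \tag{8}$$
Let $H_g^{(r)}$ be the result of replacing $f$ by $f_r$ in (3). It has degree at most $2r$, and $\|H_g-H_g^{(r)}\|\le4\rho^r$.

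**Step 2: concentration.** Condition on $(y,\widetilde y)$. Take a scaled orthogonal basis of the polynomials of degree at most $3d$. Apply Hoeffding's inequality, with deviation $\log n/\sqrt n$, to the average in (2) for each basis element and each $g\in\mathcal G\cup\{1\}$. There are only polylogarithmically many such pairs.

Using the coefficient bound of Section A, we find that with probability tending to one,
$$\Big|\frac1n\sum_iq(\theta_i)g(\widetilde y_i)-\bar w\int qN_g^\star u\,d\pi\Big|\lesssim\frac{\|q\|}{\sqrt n} \tag{9}$$
for all such $g$ and all $q$ of degree at most $3d$. The rest of the proof is deterministic.

**Step 3: $H_g$ is small.** Let $\Lambda\in\mathcal F_n$, and let $q$ have degree at most $2d$. Expanding $q$ in $\Phi$ gives $|\Psi_{q,g}(\Lambda)|\lesssim\|q\|/\sqrt n$.

By (8), the functions $qN_\Lambda$ and $qN_{\Lambda,g}$ are within $\rho^d\|q\|$ of polynomials of degree at most $3d$. Apply (9) to these polynomials. Since $\bar wu$ is bounded, we get
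$$\Big|\bar w\int qH_gu\,d\pi\Big|\lesssim\frac{\|q\|}{\sqrt n}.$$
Now take $q=H_g^{(d)}$. By (R1), Lemma D.1 and (7), the measure $\bar wu\,d\pi$ dominates a constant multiple of the uniform law. Thus $\|q\|_2^2\lesssim\|q\|/\sqrt n$. By (5), $\|H_g^{(d)}\|\lesssim n^{-1/2}$.

**Step 4: its derivatives are small.** Write
$$H_g=H_g^{(d)}+\sum_{r\ge d}\big(H_g^{(r+1)}-H_g^{(r)}\big).$$
For a fixed multi-index $\kappa$, apply (4) to each term. The differentiated series converges uniformly, and
$$\|\partial^\kappa H_g\|\le Cd^{2|\kappa|}\|H_g^{(d)}\|+C\sum_{r\ge d}r^{2|\kappa|}\rho^r\lesssim n^{-1/2}.$$
Because $f\le e^{-t/B}$, we may also differentiate (3) under the integral. At $\theta_i$ this gives
$$\partial^\kappa H_g(\theta_i)=N^\star(\theta_i)\,N_\Lambda(\theta_i)\,D_g\big((T(y)+T(y'))^\kappa\big).$$
Here $N^\star(\theta_i)\ge c_0/C_0$ and $N_\Lambda(\theta_i)\ge1/\log n$. Summing over the monomials of $Q$ proves the lemma. ∎

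### D.4 Proof of Theorem 4.1(b) and (c)

**Length.** Take $J$ and $\tau$ from Lemma D.2. For large $n$ we have $d\ge J$. Consider the finitely many polynomials
$$s_{jk}(y,y')=y^j(y')^k+y^k(y')^j,\qquad 0\le j,k\le J.$$
Every symmetric polynomial is a polynomial in $y+y'$ and $yy'$, and
$$2yy'=(y+y')^2-\big(y^2+(y')^2\big).$$
For Gaussian forecasts, each $s_{jk}$ is therefore a polynomial in $T(y)+T(y')$. Lemma D.3 gives $|D_g(s_{jk})|\lesssim n^{-1/2}$.

Fix $i$ and $\Lambda\in\mathcal F_n$, and choose $j,l$ as in Lemma D.2 at $\theta_i$. Apply Lemma 4.4 with $g=g_l$ and $a(y)=y^j-\mathbb E\,Y^j$, so that $|c_a|\ge\tau$.

By the moment bounds following (7), the numbers $c_a$ and $c_b$ are bounded. For the same reason, $a\otimes a$ and $a\otimes b+b\otimes a$ are combinations of the $s_{jk}$ with bounded coefficients. Consequently,
$$|m_\Lambda(\theta_i)-m^\star(\theta_i)|\le\frac C{\tau^2}\max_{j,k,l\le J}|D_{g_l}(s_{jk})|. \tag{10}$$
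Hence $U_i-L_i\lesssim n^{-1/2}$ for every $i$. The margin also satisfies $10B^2\varepsilon_n\lesssim n^{-1/2}$, which proves (b).

**Computation.** Restrict explanations to $|y|\le\log n$, and to a grid of mesh $1/n$ in both $y$ and $\tanh z$. Restricting $\mathcal F_n$ preserves (b).

By (R2), all clean labels satisfy $|y_i|\le\log n$ with probability tending to one. Round the atoms of $\Lambda^\star$ to the grid. This changes $\log f$ by $O(\log n/n)$ and each $g_l$ by at most $d/n$. So $\Psi(\Lambda^\star)$, $N^\star$ and $m^\star$ all change by $o(n^{-1/2})$. Each inequality needed in the proof of (a) holds with more slack than this, so validity is preserved. ∎

## E Categorical Labels

*Proof of Theorem 4.2.* Use the notation of Section C, and put $\Delta=\eta^\star(P)-\eta$. Note that $\lambda\le1$. If $\delta_n>\Delta/2$, the claimed bound exceeds the largest possible length, $2+20B^2\varepsilon_n$. So assume $\delta_n\le\Delta/2$.

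**Step 1: concentration.** Let $\widehat p$ be the empirical law of the clean labels. We require three events:

- Inequality (6) holds.
- We have $\max_y\widehat p(y)\le\max_yP(Y=y)+\delta_n$.
- The average $\frac1n\sum_i\varphi(x_i)g(\widetilde y_i)$ is within $2\delta_n$ of its conditional mean, for every product $\varphi$ of three functions $f(\cdot,y)$ and every $g\in\mathcal G\cup\{1\}$.

The failure probabilities sum to at most $\alpha_0+K\alpha_0^4+4K^4\alpha_0^{16}\le\alpha$. On these events, each average in the last item is within $3\varepsilon_n$ of the right side of (2). Every $\Lambda\in\mathcal F_n$ therefore satisfies
$$\Big|\bar w\int\varphi H_gu\,d\pi\Big|\le14\varepsilon_n\qquad(\varphi\in\Phi,\ g\in\mathcal G). \tag{11}$$

**Step 2: symmetric moments.** By (3), we can write $H_g(x)=\sum_{y,y'}A_{yy'}f(x,y)f(x,y')$. Here $A$ is the symmetrization of the $(y,y')$-marginal of $(g(z)-g(z'))\,d\Lambda^\star d\Lambda$.

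Multiply (11) by the entries of $A$ and sum. Since $\bar wu\ge1/B$,
$$\frac\lambda B\|A\|_F^2\le14\varepsilon_n\sum_{y,y'}|A_{yy'}|.$$
Using $\sum|A_{yy'}|\le K\|A\|_F$, we obtain $\sum|A_{yy'}|\le14BK^2\varepsilon_n/\lambda$. As $N^\star,N_\Lambda\ge1/B$, every symmetric $s$ satisfies
$$|D_g(s)|\le\xi\max|s|,\qquad \xi=14B^3K^2\varepsilon_n/\lambda.$$

**Step 3: a surviving correlation.** Fix $x$. Let $\widehat K(z\mid y)$ be the fraction of clean labels equal to $y$ that are reported as $z$. Let $p_x$ and $q_x$ be the two marginals of $\Lambda_x^\star$. Both $w$ and $f(x,\cdot)$ vary by a factor of at most $B$, so $p_x\ge\widehat p/B^2$. Moreover,
$$\sum_y\widehat p(y)\big(\widehat K(y\mid y)-q_x(y)\big)\ge1-\eta-\max_y\widehat p(y)\ge\Delta/2.$$
Hence some $y$ satisfies
$$\operatorname{Cov}_{\Lambda^\star_x}\big(\mathbf 1\{Y=y\},\mathbf 1\{Z=y\}\big)=p_x(y)\big(\widehat K(y\mid y)-q_x(y)\big)\ge\frac\Delta{2KB^2}.$$

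**Step 4: conclusion.** Choose $g\in\mathcal G$ and $a_0:\mathcal Y\to[-1,1]$ to maximize $|\operatorname{Cov}_{\Lambda_x^\star}(a_0(Y),g(Z))|$. Apply Lemma 4.4 with $a=a_0-\mathbb E\,a_0(Y)$. Both $a$ and $b$ are bounded by $2$, and maximality gives $|c_b|\le|c_a|$. Thus
$$|m_\Lambda(x)-m^\star(x)|\le\frac{12\xi}{|c_a|}\le\frac{336\,B^5K^3\varepsilon_n}{\lambda\Delta}.$$
Doubling this and adding $20B^2\varepsilon_n$ proves the theorem. ∎

## F Deferred Proofs

The lower bounds use the standard two-point argument. Suppose admissible attacks on $P$ and $P'$ produce data laws within total variation distance $o(1)$. On these data, a valid interval contains both means with probability at least $1-2\alpha-o(1)$.

An attack that changes each label independently with probability at most $\eta/2$ exceeds its budget with probability $o(1)$. When that happens, we let it do nothing.

### F.1 Proof of Proposition 2.1

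Each law $P'$ below has the same feature marginal as $P$ and is regular.

**(a)** Replace $\nu$ by $\nu+\epsilon\delta_M$. Then
$$P'(\cdot\mid\theta)=(1-q(\theta))P(\cdot\mid\theta)+q(\theta)\delta_M$$
for some function $q$. As $\epsilon$ varies, $\mathbb E\,q$ takes every value in $(0,1)$. Choose $\epsilon$ so that $\mathbb E\,q=\eta/2$.

An adversary who sees $(\theta,Y)$ samples the mixture component from its conditional law. If it is the second component, the adversary redraws the label from $P(\cdot\mid\theta)$. This turns $P'$ into $P$. The means differ by $\mathbb E[q(\theta)(M-m(\theta))]$, which tends to infinity with $M$ because $m$ is bounded.

**(b)** Replace $\nu$ by the convolution $\nu*(\delta_0+\epsilon\delta_M)$. Given $\theta$, the new label is $Y'=Y+M\xi$, where $Y\sim P(\cdot\mid\theta)$ and $\xi$ is an independent Bernoulli variable with odds $\epsilon e^{\theta M}$. Choose $\epsilon$ so that $\Pr(\xi=1)=\eta/2$.

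With respect to a fixed measure, the density of $(Y,\xi)$ given $\theta$ is proportional to $e^{\theta Y'}$. The conditional law of $Y$ given $Y'$ therefore does not depend on $\theta$. An adversary who sees only $Y'$ can sample from it, turning $P'$ into $P$. The means differ by $M\eta/2$, and $M$ is arbitrary.

**(c) and (d)** Define $P_v$ by replacing $\nu(dy)$ with $e^{v\tanh y}\nu(dy)$. Its density relative to $P$ lies in $[e^{-2|v|},e^{2|v|}]$. Since the label is nonconstant,
$$\frac{d}{dv}\mu(P_v)\Big|_{v=0}=\mathbb E\big[\operatorname{Cov}(Y,\tanh Y\mid X)\big]>0.$$

Under the hypothesis of (c), fix a small $v>0$. With probability tending to one, the adversary can set all labels to the same fixed value under both $P$ and $P_v$. The data laws then agree, while the means differ.

For (d), take $v=\epsilon/\sqrt n$. The $n$-sample laws are within total variation distance $O(\epsilon)$, which is below $1-2\alpha$ for small $\epsilon$. Their means differ by a positive multiple of $n^{-1/2}$. ∎

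### F.2 Proof of Theorem 4.3

**(i) implies (ii).** Use Algorithm 1 with the exponential-family parameters of Section 4. Section D.1 proves validity, and the derivation of (10) did not use the form of $T$.

The unordered pairs from $\mathcal Y$ form a compact Hausdorff space. By (i), polynomials in $T(y)+T(y')$ separate its points. By the Stone–Weierstrass theorem, each $s_{jk}$ is uniformly within any $\epsilon>0$ of such a polynomial.

Since $|D_g(s)|\le2\max|s|$, Lemma D.3 gives $|D_g(s_{jk})|\le2\epsilon+o(1)$. As $\epsilon$ is arbitrary, (10) shows that the length tends to zero in probability, uniformly over $\mathfrak A_\eta$.

**(ii) implies (i).** Suppose $T(y_1)+T(y_2)=T(y_3)+T(y_4)$ for two distinct multisets. After reordering, we may assume $y_1\ne y_3$. Put
$$v=T(y_1)-T(y_3)=T(y_4)-T(y_2).$$
Let $\theta$ be uniform on $\Theta$. Given $\theta$, let $\xi$ be Bernoulli with odds $\epsilon e^{\theta\cdot v}$. Define two laws:

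- Under $P$, the label is $y_1$ if $\xi=1$, and $y_3$ otherwise.
- Under $P'$, the label is $y_4$ if $\xi=1$, and $y_2$ otherwise.

Both laws are regular. If $y_2\ne y_4$, an adversary in $\mathfrak A_1$ turns $P'$ into $P$ by relabeling. If $y_2=y_4$, then $v=0$, and the adversary can draw $\xi$ itself.

Writing $q=\Pr(\xi=1)$, the means differ by $q(y_1-y_4)+(1-q)(y_3-y_2)$. Varying $\epsilon$ gives every $q\in(0,1)$. Because the multisets are distinct, the difference is nonzero for some $q$.

For that choice, no interval valid at budget $1$ can shrink on clean data from $P$. Since $\eta^\star(P)>0$, this contradicts (ii). ∎
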